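# OUTSIDE-IN UNBALANCED HAAR SWEEPS AND MULTIPLE CHANGE-POINT DETECTION FOR FLOWS ON ARBITRARY NETWORKS

Claude

*Autonomous unpublished manuscript*

A piecewise-constant sequence is a flow along a path that is conserved except at its change-points. We study the same model on an arbitrary weighted network with $p$ vertices, with independent Gaussian errors of known variances on the edges. We give a randomised polynomial-time procedure built from a network analogue of the Unbalanced Haar coefficient. Suppose that every jump would have an expected $z$-statistic of magnitude at least $(C\log p)^{1/2}$ if all the locations were known. Then, with high probability, the procedure returns the exact number of change-points and places each within effective resistance $C\log(p)/(\text{jump})^2$ of the truth. The constant does not depend on the network or on the number of change-points, and neither logarithm can be removed in general. Exhaustive least squares lacks this property: on some networks it fails when all the $z$-statistics are of order $p^{1/4}$, even if it is told the number of change-points. The guarantee transfers to Gaussian time series with a known convex autocovariance, and to Gaussian regression whose inverse Gram matrix has no positive off-diagonal entry.

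*Keywords and phrases:* change-points, networks, effective resistance, multiscale methods, variable selection, Gaussian free field.

## 1. Introduction

Multiple change-point detection asks how many abrupt changes a signal has and where they lie. The same two questions arise in finding leaks in a process network from noisy flow meters (Mah, Stanley and Downing, 1976), and in identifying causal variants among nearly collinear genetic markers (Wang et al., 2020). Exact locations may be unrecoverable in all these problems, so the aim is the right number of detections, each close to its target.

For sequences of length $T$, Fryzlewicz (2018) achieves this with the Tail-Greedy Unbalanced Haar (TGUH) transform. With finitely many changes, jumps bounded below and spacings of larger order than $\log^2T$, it recovers the count and locates each change to within $O(\log^2T)$. That paper closes by observing that the algorithm can be carried over to graphs and networks, and gives no theory for them. Here we provide a theory of counting and localisation for one network form of the model, using a different algorithm.

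Take a connected graph with vertex set $V\cup\{0\}$, where $|V|=p\ge2$, and with $m$ oriented edges of known conductances $c_e>0$. The vertex $0$, called the *ground*, represents the environment. We observe

$$X_e=f_e+c_e^{1/2}\varepsilon_e, \tag{1}$$

where the $\varepsilon_e$ are iid $N(0,1)$. The *jump* $\beta_v$ is the net outflow of $f$ at $v\in V$. The set of *change-points* $A=\{v\in V:\beta_v\neq0\}$ and its size $N$ are unknown. The vector $Z$ of net outflows of $X$ satisfies

$$Z\sim N(\beta,L), \tag{2}$$

where $L$ is the weighted Laplacian with the row and column of the ground removed. A path of $T$ unit edges with both ends at the ground gives the usual sequence model, with $\beta_t=f_{t+1}-f_t$.

Write $R(u,v)$ for effective resistance. For $u\in A$, let $R_u$ be the effective resistance between $u$ and the set $(A\setminus\{u\})\cup\{0\}$. If $A$ were known, the least-squares estimator of $\beta_u$ would have variance $1/R_u$. We call $\beta_u^2R_u$ the *energy* of $u$. On the path, $R_u=ab/(a+b)$, where $a,b$ are the lengths of the two adjacent segments, and we recover the square of the energy of Verzelen et al. (2023). Our main result is that, on every network, energies of order $\log p$ at all change-points suffice for counting and localising them in polynomial time.

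Earlier work comes from two directions. The first concerns sequences, where such guarantees are known. Baranowski, Chen and Fryzlewicz (2019) and Kovács et al. (2023) select the narrowest significant interval. Pilliat, Carpentier and Verzelen (2023) aggregate local tests from fine scales to coarse ones. Verzelen et al. (2023) obtain the sharp detection and localisation rates, and show that suitably penalised least squares attains them. These analyses use a polynomial-size family of contrasts, fixed in advance, that contains a good contrast for each change-point. We do not improve on them for the path.

The second direction is regression with correlated predictors, of which (2) is an instance. Guo, Zhu and Fan (2020) and Gao and Aragam (2025) study exact support recovery. This requires each true variable to be distinguishable from its closest substitute, which excludes small jumps even on the path. Kelner et al. (2020) use electrical arguments to learn attractive and walk-summable graphical models, and Kelner et al. (2021) bound the prediction error when the dependency graph has small treewidth. A prediction bound does not settle our question, because a total squared error of order $N\log p$ can conceal a whole change-point. Meinshausen (2008) and Wang et al. (2020) report groups of interchangeable variables, as we do. To our knowledge, no earlier method is known to recover the count at logarithmic energy on general networks.

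Two obstacles appear once the path is left behind. Consider a star whose centre is a change-point, as are $k$ of its $q$ leaves. A contrast for the centre that avoids all leaves has variance of order $q$, whereas the oracle variance is of order $k$. A contrast that covers all leaves is contaminated by the other $k$ jumps. The right contrast therefore depends on where the other change-points are. This leads to the second obstacle: a contrast built from many estimated locations can accumulate their selection biases. Theorem 3.4 shows that this accumulation defeats least squares.

We overcome the first obstacle by working from the outside in. Truncated Green functions play the role of Unbalanced Haar vectors, and they isolate the change-point farthest from the ground. That change-point is detected, its neighbourhood is merged into the ground, and the search is repeated. We overcome the second by showing that each contrast examined is orthogonal to all the contrasts that have influenced the search, except those belonging to a single change-point. A union bound of polynomial size then suffices, although the possible search histories are exponentially many.

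Section 2 constructs the procedure and Section 3 states the main results. Section 4 treats dependent time series and regression, Section 5 discusses limitations, and Appendix A contains the proofs.

## 2. Methodology

The method has three parts, described in turn below.

1. Unbalanced Haar coefficients on a network, defined relative to a set of grounded vertices.
2. The outside-in sweep, which estimates the number and locations of the change-points.
3. Optional post-processing, which validates the detections and estimates the jumps.

Throughout, $\alpha\in(0,1)$ is fixed and

$$\tau^2=2\log(2p^7/\alpha),\qquad \Lambda=5120\,\tau^2. \tag{3}$$

### 2.1. Unbalanced Haar coefficients on a network

Replace each edge $e$ by an interval of length $1/c_e$, and call the resulting space $\Gamma$. Functions given on vertices are extended linearly along edges. For continuous piecewise-linear functions $w,\tilde w$ on $\Gamma$ that vanish at $0$, put $\mathcal E(w,\tilde w)=\int_\Gamma w'\tilde w'$. In matrix expressions, $w$ stands for its vector of values on $V$.

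Generate independent standard Brownian bridges $\Xi_e$ on the edges, once and independently of the data, and set

$$Y(w)=w^\top Z+\sum_e\int_e w'\,d\Xi_e=w^\top\beta+\xi(w).$$

The bridge terms have covariance $\mathcal E(w,\tilde w)-w^\top L\tilde w$. Hence $\xi$ is a centred Gaussian process with

$$\operatorname{Cov}\{\xi(w),\xi(\tilde w)\}=\mathcal E(w,\tilde w),\qquad\text{and}\qquad w^\top Lw\le\mathcal E(w,w). \tag{4}$$

Functions that are nonzero on disjoint parts of $\Gamma$ thus have independent errors, even when those parts meet the same edge. This construction is the Gaussian free field on a metric graph (Lupu, 2016).

Let $W\ni0$ be a set of vertices, regarded as merged with the ground. Let $G$ be the inverse of the submatrix of $L$ on $V\setminus W$, extended by zero to $W$. For $v\in V\setminus W$ and $x\in\Gamma$, define

$$g(v)=G(v,v),\qquad \delta(v,x)=g(v)-G(v,x)\ge0.$$

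Thus $g(v)$ is the resistance from $v$ to $W$, and $\delta(v,x)$ is the fall in voltage from $v$ to $x$ when a unit current passes from $v$ to $W$. Let $R_W$ be the effective resistance with $W$ merged into one vertex. Since $R_W(u,v)=g(u)+g(v)-2G(u,v)$,

$$2\delta(v,u)=R_W(u,v)+g(v)-g(u). \tag{5}$$

For a *centre* $v$ and a *radius* $0<\rho\le g(v)$, define the *ball*, *tent* and *coefficient* by

$$B=\{x\in\Gamma:\delta(v,x)<\rho\},\qquad w=\{\rho-\delta(v,\cdot)\}_+,\qquad d=\rho^{-1/2}Y(w).$$

The tent vanishes on $W$. Identity (7) below gives $\mathcal E(w,w)=\rho$, so $d$ has unit variance when $W$, $v$ and $\rho$ are fixed. Truncated Green functions also underlie the circle averages of the planar free field (Duplantier and Sheffield, 2011).

*Example.* On the path, $B$ is an interval $(a,b)$ containing $v$. If $a$ and $b$ are integers, the bridge terms vanish and

$$d=\left\{\frac{(v-a)(b-v)}{b-a}\right\}^{1/2}\left(\bar X_{(v,b]}-\bar X_{(a,v]}\right).$$

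Up to sign, this is the detail coefficient used by TGUH.

### 2.2. The outside-in sweep

Start with $W=\{0\}$ and repeat the following round.

1. For every $v\in V\setminus W$ and every $x\in(V\setminus W)\cup\{0\}$ with $x\ne v$, form the *candidate* with centre $v$ and radius $\rho=R_W(v,x)/160$. Its *score* is $g(v)-16\rho$. Discard candidates with negative score.
2. Examine the others in decreasing order of score, breaking ties by a fixed order on the pairs $(v,x)$. Accept the first one with $|d|\ge3\tau$. If there is none, stop.
3. Record the accepted centre as an estimated change-point. Record also the sign of $d$ and the *region* formed by the vertices in its ball. Add that region to $W$.

Let $\hat N$ be the number of acceptances. The regions are disjoint. The score favours centres far from the ground and, as in narrowest-over-threshold selection, small radii.

A round needs one matrix inversion and at most $p^2$ coefficients. Each coefficient needs at most one bridge value per edge, which is drawn conditionally on the two nearest values already drawn. The total cost is $O\{(\hat N+1)p^2m\log p\}$ arithmetic operations and Gaussian draws, whatever the conductances.

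### 2.3. Post-processing for inference

For inference we use the Gaussian splitting device studied by Rasines and Young (2023). Draw $\zeta\sim N(0,L)$ and form the independent vectors $Z^\pm=(Z\pm\zeta)/\sqrt2$. Run the sweep on $Z^+$, and let $w_j$ and $\rho_j$ be the accepted tents and radii.

*Stage 1.* Retain the $j$th region if $|w_j^\top Z^-|\ge\tau\rho_j^{1/2}$.

*Stage 2.* Let $k_j$ minimise $k^\top Lk$ among vectors equal to one on the $j$th region and zero on all other regions produced by the sweep. Estimate the $j$th jump by $\hat\beta_j=\sqrt2\,k_j^\top Z^-$.

## 3. Theoretical behaviour

For $u\in A$, let $h_u$ be the function that equals one at $u$, vanishes on $(A\setminus\{u\})\cup\{0\}$, and is harmonic at all other vertices. Since $h_u\ge0$ and $\sum_uh_u\le1$, the *cells* $U_u=\{x\in\Gamma:h_u(x)>1/2\}$ are disjoint. On the path, they end at the midpoints between neighbouring change-points. They are the network form of the intervals used in the last post-processing stage of TGUH.

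Probabilities below include the auxiliary randomisation.

**Theorem 3.1.** *Let $Z$ follow (2) on any network, and suppose that*

$$\beta_u^2R_u\ge\Lambda\quad\text{for every }u\in A. \tag{6}$$

*With probability at least $1-\alpha$, the sweep has $\hat N=N$, and its centres $\hat u$ and regions $\hat S_u$ can be indexed by $u\in A$ so that*

$$\beta_u^2R(u,\hat u)\le\Lambda,\qquad u\in\hat S_u\subseteq\{h_u>5/8\},$$

*and the recorded sign is that of $\beta_u$, for every $u\in A$.*

The degrees, the conductances, $N$ and the ratios between jumps are all unrestricted. On the path, (6) holds when each change-point $u$ is at least $2\Lambda/\beta_u^2$ away from the others and from the ends. The conclusion then gives $|\hat u-u|\le2\Lambda/\beta_u^2$.

The next result describes the post-processed estimator. Its first part needs no energy condition.

**Theorem 3.2.** *Apply the procedure of Section 2.3 under (2).*

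*(a) For every $\beta$, with probability at least $1-\alpha$, each retained region contains a change-point. In that case at most $N$ regions are retained.*

*(b) Suppose that all energies are at least $2\Lambda$. On an event of probability at least $1-\alpha$, determined by $Z^+$ and the bridges, the conclusions of Theorem 3.1 hold with $2\Lambda$ in place of $\Lambda$. Conditionally on any outcome in this event, all regions are retained with probability at least $1-\alpha$, and the estimate for the region containing $u$ satisfies*

$$\hat\beta_j\sim N(\beta_u,\,2k_j^\top Lk_j),\qquad 2k_j^\top Lk_j\le8/R_u.$$

Under the condition in (b), each jump therefore has a confidence interval at most $\sqrt8$ times as long as that of an oracle who knows $A$. We now show how little room there is for improving Theorem 3.1.

**Theorem 3.3.** *The following hold in model (1).*

*(a) Take any network, flow and $u\in A$. Some flow with fewer change-points gives a data distribution within total variation $(\beta_u^2R_u)^{1/2}/2$ of the true one. For each $v\in V\setminus A$, some flow in which the jump at $u$ is moved to $v$ gives a distribution within $\{\beta_u^2R(u,v)\}^{1/2}/2$.*

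*(b) There are networks with $p\to\infty$ on which no test asymptotically distinguishes $f=0$ from one change-point of energy $\frac12\log p$ at an unknown vertex. There are also networks with one change-point of arbitrarily large energy on which every estimator has $\beta_u^2R(u,\hat u)\ge\frac12\log p$ with worst-case probability tending to one.*

*(c) On a star with unit conductances, no test asymptotically distinguishes $f=0$ from the class of flows in which some change-point has energy at least $p^{1/3}-2$.*

By (a), energy and resistance are the right scales on every individual network, up to the logarithm. By (b), both logarithms are needed in general. Part (c) explains why (6) is imposed on all change-points. On the path, a strong change-point can be found however weak the others are (Verzelen et al., 2023). On a network, weak change-points can hide a strong one.

Finally, we compare the sweep with exhaustive search. A *best subset* of size $n$ is a set $S$ with $|S|=n$ that minimises

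$$\min_{\operatorname{supp}(b)\subseteq S}(Z-b)^\top L^{-1}(Z-b).$$

This is maximum likelihood in (1). Any penalty that depends on the support only through its size selects a best subset of some size.

**Theorem 3.4.** *For $p=2r^2+2$, $r\in\mathbb N$, there are a network and a flow, with all energies at least $\sqrt p/2000$, for which the following holds with probability tending to one as $r\to\infty$. For every best subset of the true size $N$, and every bijection $u\mapsto\hat u$ from $A$ to it,*

$$\max_{u\in A}\beta_u^2R(u,\hat u)\ge\sqrt p/2000.$$

On these networks, $\ell_0$-penalised least squares either miscounts or mislocates, however its penalty is tuned. The sweep succeeds on every network at energy of order $\log p$.

## 4. Dependent noise and regression

The sweep uses only $Z$ and $L$. It therefore applies whenever the data can be reduced to (2).

### 4.1. Time series

**Corollary 4.1.** *Let $X_t=f_t+\varepsilon_t$, $t=1,\dots,T$, where the noise is centred, stationary and Gaussian with a nonsingular covariance matrix. Suppose that its autocovariance $\gamma$ is known and convex on $\{0,1,2,\dots\}$. Then Theorems 3.1 and 3.2 apply to $Z_t=X_{t+1}-X_t$, with $L=\operatorname{Cov}(Z)$.*

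Here $1/R_u$ is the variance of the generalised least-squares estimator of the jump at $u$ when all locations are known. Likewise, $1/R(u,v)$ is that variance for the height of a single box on $(u,v]$ above an unknown baseline. The corollary covers AR(1) noise with a nonnegative coefficient, long-memory ARFIMA$(0,d,0)$ noise with $0<d<1/2$, and independent sums of these. The constant is the same for all of them.

### 4.2. Nearly collinear predictors

Consider $y=D\theta+\sigma\varepsilon$, where $D$ is $n\times p$ with columns $x_v$ and $\varepsilon\sim N(0,I)$. Let $A=\operatorname{supp}(\theta)$.

**Corollary 4.2.** *(a) Suppose that $\sigma$ is known, that $(D^\top D)^{-1}$ exists and has no positive off-diagonal entry, and that*

$$\theta_u^2\operatorname{dist}^2\big(x_u,\operatorname{span}\{x_l:l\in A\setminus\{u\}\}\big)\ge\Lambda\sigma^2\quad\text{for all }u\in A.$$

*With probability at least $1-\alpha$, the sweep returns exactly one variable $\hat u$ for each $u\in A$, with the right sign and with $\theta_u^2\operatorname{dist}^2(x_u,\operatorname{span}\{x_{\hat u}\})\le\Lambda\sigma^2$.*

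*(b) Suppose instead that the rows of $D$ are iid copies of $F\sim N(0,\Sigma)$, independent of $\varepsilon$. Let $\Sigma$ be known, and let $\Sigma^{-1}$ have no positive off-diagonal entry. Put $s^2=\sigma^2+\theta^\top\Sigma\theta$ and assume that*

$$n\theta_u^2\operatorname{Var}(F_u\mid F_{A\setminus\{u\}})\ge2\Lambda s^2\quad\text{for all }u\in A.$$

*Then the same conclusion holds, with error bound $n\theta_u^2\operatorname{Var}(F_u\mid F_{\hat u})\le2\Lambda s^2$, with probability at least $1-\alpha s/\sigma-e^{-n/16}$.*

These signal conditions involve only the true variables, each of which may have any number of near-duplicates. Part (b) allows $p\gg n$, but measures the noise by the total variance $s^2$ of the response.

## 5. Discussion

Model (1) places the signal on the edges. Signals that are piecewise constant over regions of vertices, such as images, form a different extension of the sequence model (see Fan and Guan, 2018), and our results do not cover them.

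The proof uses Gaussian errors with a known covariance to turn orthogonality into independence. The constants in (3) were chosen to keep the argument short and are too large for practical use. We report no numerical study.

The sweep makes one detection per round and is much slower than TGUH on the path. We do not know whether a tail-greedy version, with many detections per round, can keep the guarantee in nearly linear time on every network.

## APPENDIX A: PROOFS OF MAIN THEORETICAL RESULTS

We use the following standard facts (Lyons and Peres, 2016, Chapter 2).

- Effective resistance is a metric. It does not increase when vertices are merged or conductances are raised, and it is preserved when other vertices are eliminated by a Schur complement.
- The reciprocal of the resistance between two sets is the least value of $\sum_ec_e(\Delta_ew)^2$ over functions equal to one on the first set and zero on the second (Dirichlet's principle).
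- An inequality between functions that are harmonic off a nonempty vertex set holds everywhere if it holds on that set (the maximum principle). It extends to $\Gamma$ when the functions are linear on edges.

Let $k$ be linear on edges with $k(0)=0$, and let $\lambda>0$, $\mu\ge0$. Let $w$ be $(\lambda k-\mu)_+$ or its minimum with $1$. Almost everywhere, $w'$ equals $0$ or $\lambda k'$. Hence

$$\mathcal E(w,w)=\lambda\,\mathcal E(w,k)=\lambda\,w^\top Lk. \tag{7}$$

For a tent, take $k=G(v,\cdot)$ and $\lambda=1$ to obtain $\mathcal E(w,w)=w(v)=\rho$. We also note that $Lh_u$ is supported on $A$ and that $(Lh_u)(u)=1/R_u$.

Assume (6) until the end of the proof of Theorem 3.1. Call $W$ *clean* if

$$W\setminus\{0\}\subseteq\bigcup_{l\in A\cap W}U_l.$$

The initial set $\{0\}$ is clean. The change-points in $A\setminus W$ are called *active*.

**Lemma A.1.** *Let $W$ be clean and $u$ active. If $l$ is the ground or another active change-point, then $R_W(u,l)\ge R_u/2$.*

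**Proof.** The function $w=(2h_u-1)_+$ equals one at $u$ and vanishes outside $U_u$. In particular, it vanishes on $W$ and on $A\setminus\{u\}$. By (4) and (7), $w^\top Lw\le\mathcal E(w,w)=2/R_u$. Dirichlet's principle gives the claim. ∎

For clean $W$ and active $u$, define

$$\rho_u=\tfrac1{160}\min\big\{R_W(u,x):\ x\in(V\setminus W)\cup\{0\},\ \ \beta_u^2R_W(u,x)\ge\Lambda/2\big\}. \tag{8}$$

By (6) and Lemma A.1, the ground and every other active change-point are eligible values of $x$. Therefore

$$\beta_u^2\rho_u\ge16\tau^2,\qquad g(u)\ge160\rho_u,\qquad R_W(u,l)\ge160\max(\rho_u,\rho_l) \tag{9}$$

for distinct active $u,l$. In particular, $(u,\rho_u)$ is a candidate with positive score.

We use three further terms for a candidate $(v,\rho)$.

- It is *high* if its score is nonnegative and at least $g(u)-16\rho_u$ for every active $u$. The high candidates form an initial segment of the order of examination.
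- An active $u$ is *near* it if $R_W(u,v)<16\rho_u$.
- It is *loaded with* $u\in A$ if its ball contains $u$.

**Lemma A.2.** *Let $W$ be clean, and let $(v,\rho)$ be a high candidate with ball $B$.*

*(a) At most one change-point is near, and every change-point in $B$ is near.*

*(b) If $u$ is near, then $h_u(v)>3/4$, $h_u>5/8$ on $B$, and $\beta_u^2R(u,v)\le\Lambda$.*

*(c) If $l\in A$, active or not, and $v\notin U_l$, then $h_l<5/8$ on $B$.*

**Proof.** (a) If distinct $u$ and $l$ were both near, the triangle inequality and (9) would give

$$R_W(u,l)<16(\rho_u+\rho_l)\le R_W(u,l)/5,$$

which is impossible. Now let $l$ be active and not near. Since the candidate is high, (5) gives

$$2\delta(v,l)\ge R_W(v,l)+16\rho-16\rho_l\ge16\rho.$$

For $x\in W$ we have $\delta(v,x)=g(v)\ge16\rho$. Thus

$$\delta(v,x)\ge8\rho\quad\text{for all }x\in A\cup W\text{ other than a near change-point}. \tag{10}$$

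This proves (a).

(b) Let $u$ be near and let $l\ne u$ be active. By the triangle inequality, and because the candidate is high,

$$g(u)>g(v)-16\rho_u\ge g(l)-16\rho_l-16\rho_u.$$

Then (5) and (9) give

$$2\delta(u,l)>R_W(u,l)-16(\rho_u+\rho_l)\ge\tfrac45R_W(u,l)\ge128\rho_u.$$

On $W$ we have $\delta(u,\cdot)=g(u)\ge160\rho_u$. Hence

$$1-h_u\le\delta(u,\cdot)/(64\rho_u)$$

holds on $A\cup W$. Both sides are harmonic off that set, so it holds everywhere. Since $\delta(u,v)\le R_W(u,v)<16\rho_u$, we obtain $h_u(v)>3/4$.

Next consider the inequality

$$h_u(x)\ge h_u(v)-\delta(v,x)/(8\rho).$$

It is immediate at $x=v$ and at $x=u$. At the other points of $A\cup W$, its right-hand side is nonpositive by (10). Both sides are harmonic off $A\cup W\cup\{v\}$, so it holds on $\Gamma$. On $B$ it gives $h_u>3/4-1/8=5/8$.

For the resistance bound, we may assume that $v\ne u$. Since $R_W(u,v)/160<\rho_u$, the vertex $v$ is not eligible in (8). Therefore $\beta_u^2R_W(u,v)<\Lambda/2$.

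It remains to pass from $R_W$ to $R$. In the original network, eliminate all vertices outside $\{u,v\}\cup W$. Let $c$ be the resulting conductance between $u$ and $v$, and $a$ the total conductance between $u$ and $W$. Dirichlet's principle gives

$$1/R(u,v)\ge c,\qquad 1/g(u)\ge a,\qquad 1/R_W(u,v)\le c+a.$$

By (9), $g(u)>10R_W(u,v)$. Hence

$$\frac1{R(u,v)}\ge\frac1{R_W(u,v)}-\frac1{g(u)}\ge\frac{9}{10R_W(u,v)},$$

and $\beta_u^2R(u,v)\le5\Lambda/9$.

(c) We have $h_l(v)\le1/2$, so $l$ is not near, by (b). Consider the inequality

$$h_l(x)\le h_l(v)+\delta(v,x)/(8\rho).$$

It holds at $v$. It holds at a near change-point, where $h_l=0$. At the remaining points of $A\cup W$, its right-hand side is at least one by (10). The maximum principle extends it to $\Gamma$, and on $B$ it gives $h_l<1/2+1/8$. ∎

To control the noise, we introduce an *ideal sweep*, which knows $\beta$. In each round it visits only the high candidates, in the usual order. It rejects an unloaded candidate without consulting the data, and accepts a loaded candidate if $|d|\ge3\tau$. An acceptance updates $W$ and ends the round, as before. The ideal sweep stops when a round has no acceptance.

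By Lemma A.2(a,b), each acceptance adds to $W$ exactly one change-point, together with other vertices of its cell. So $W$ stays clean for every realisation of the noise.

**Lemma A.3.** *Let $\mathcal A$ be the event that $|\xi(w)|<\tau\rho^{1/2}$ for every candidate visited by the ideal sweep. Then $P(\mathcal A)\ge1-\alpha$.*

**Proof.** We use the bound $P\{|N(0,1)|\ge\tau\}\le e^{-\tau^2/2}$. If $N=0$, there are at most $p^2$ visited candidates, all deterministic, and a union bound suffices. Assume that $N\ge1$.

Label each candidate by its round number and its pair $(v,x)$. At most $p$ rounds have candidates, so the labels lie in a fixed set $\mathcal L$ of size at most $p^3$.

For $l\in A$ and $a\in\mathcal L\cup\{\varnothing\}$, define a run $I(l,a)$ by changing one rule of the ideal sweep: a visited candidate loaded with $l$ is accepted exactly when its label is $a$, without consulting the data. This run also accepts only high loaded candidates. Its sets $W$ are therefore clean, and Lemma A.2 applies throughout.

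The ideal sweep accepts at most one candidate loaded with $l$, because $l\in W$ afterwards. Hence, for every realisation and every $l$, it coincides with $I(l,a)$ for some $a$.

Call a candidate *$l$-private* if its centre lies outside $U_{l'}$ for every $l'\in A\setminus\{l\}$. The cells are disjoint, so every candidate is $l$-private for some $l$.

Now fix $l$, $a$ and a label $b$. Fix also a possible sequence $H$ of decisions of $I(l,a)$ that ends just before a visit to an $l$-private candidate with label $b$. The sequence $H$ determines the tent $w$ and radius $\rho$ of that candidate, and all earlier tents.

The event that the run follows $H$ depends only on finitely many variables $\xi(\tilde w)$. Each such $\tilde w$ is a fixed tent of a high candidate loaded with some $l'\neq l$. By Lemma A.2,

$$\{\tilde w>0\}\subseteq\{h_{l'}>5/8\},\qquad \{w>0\}\subseteq\{h_{l'}<5/8\}.$$

The function $h_{l'}$ does not depend on the round. These sets are therefore disjoint, and $\mathcal E(w,\tilde w)=0$.

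By (4) and joint Gaussianity, $\xi(w)$ is independent of the event that the run follows $H$. Given that event, $|\xi(w)|\ge\tau\rho^{1/2}$ has probability at most $e^{-\tau^2/2}$. For fixed $(l,a,b)$, different sequences $H$ give disjoint events. Summing first over $H$ and then over $(l,a,b)$ yields

$$P(\mathcal A^c)\le N(p^3+1)p^3e^{-\tau^2/2}\le2p^7e^{-\tau^2/2}=\alpha.\qquad∎$$

**Proof of Theorem 3.1.** Work on $\mathcal A$, and suppose that the actual and ideal sweeps begin a round with the same $W$. They make the same decision on every candidate that the ideal sweep visits. Indeed, an unloaded candidate has $|d|<\tau$, and the two rules agree on loaded candidates.

Suppose that some change-point is active, and let $u$ maximise $g(u)-16\rho_u$ among the active ones. The candidate $(u,\rho_u)$ is high. By Lemma A.2(a), its ball contains no change-point other than $u$. The signal part of its coefficient is thus $\beta_u\rho_u^{1/2}$, whose magnitude is at least $4\tau$ by (9). If this candidate is reached, it is accepted. So both sweeps accept the same high loaded candidate, and exactly one change-point ceases to be active.

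If no change-point is active, every candidate with nonnegative score is high and unloaded, and both sweeps stop.

By induction, the sweeps coincide and $\hat N=N$. Lemma A.2(b) gives the assertions on centres and regions. An accepted coefficient loaded with $u$ differs by less than $\tau$ from $\rho^{-1/2}w(u)\beta_u$ and has magnitude at least $3\tau$. It therefore has the sign of $\beta_u$, and

$$\rho^{-1/2}|w^\top\beta|>2\tau. \tag{11}$$

∎

**Proof of Theorem 3.2.** The vectors $Z^\pm$ are independent $N(\beta/\sqrt2,L)$. Condition on $Z^+$ and the bridges. By (4), each of the at most $p$ statistics $\rho_j^{-1/2}w_j^\top Z^-$ has variance at most one. With probability at least $1-\alpha$, they all differ from their means by less than $\tau$. The mean is zero when the region contains no change-point, which proves (a).

For (b), apply Theorem 3.1 to $Z^+$ and use its event $\mathcal A$. By (11), applied to $\beta/\sqrt2$, all the means above exceed $2\tau$ in magnitude. This proves the assertion on retention.

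Every change-point lies in its own region, so $k_j^\top\beta=\beta_u$. This gives the stated normal law. The function $w=\min\{1,(4h_u-3/2)_+\}$ equals one on $\hat S_u$. It vanishes on the other regions, where $h_u<3/8$. By the definition of $k_j$, (4) and (7),

$$k_j^\top Lk_j\le\mathcal E(w,w)=4/R_u.\qquad∎$$

**Proof of Theorem 3.3.** (a) Subtract from $f$ the unit current from $u$ to $(A\setminus\{u\})\cup\{0\}$, multiplied by $\beta_u$. This removes the change-point $u$ and creates no new one. The change in the mean has squared Mahalanobis length $\beta_u^2R_u$. Using the unit current from $u$ to $v$ instead moves the jump to $v$, and the squared length is $\beta_u^2R(u,v)$. Pinsker's inequality gives both bounds.

(b) For the first assertion, join each vertex to the ground by a unit edge. Put a flow $b$, with $b^2=\frac12\log p$, on one edge chosen uniformly. The $\chi^2$-divergence of the resulting mixture from the null law is $(e^{b^2}-1)/p\to0$.

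For the second, take a star with $q=p-1$ unit edges, and join its centre to the ground with conductance $c_0$. Send a flow $b$ from a uniformly chosen leaf $u$ to the ground. The energy $b^2(1+1/c_0)$ can be made arbitrarily large. Let $P_u$ be the law of the data, and $P_0$ the law with flow $b$ on the ground edge only. Two applications of Cauchy–Schwarz give

$$\frac1q\sum_uP_u(\hat u=u)\le\frac{e^{b^2/2}}q\sum_uP_0(\hat u=u)^{1/2}\le(e^{b^2}/q)^{1/2}\to0.$$

Any $\hat u\neq u$ has $R(u,\hat u)\ge1$.

(c) In the same star take $c_0=1$ and $k=\lfloor p^{1/3}\rfloor$. Send one unit of flow from the centre to each leaf in a uniformly chosen $k$-set $S$. The centre has energy $k^2/(k+1)\ge p^{1/3}-2$. If $S'$ is an independent copy of $S$, the $\chi^2$-divergence of the mixture from the null law is

$$Ee^{|S\cap S'|}-1\le\{1+(e-1)k/q\}^k-1\to0,$$

where we compared sampling without and with replacement. ∎

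**Proof of Theorem 3.4.** Join a hub $o$ to the ground by $r^2$ paths $o,a_j,b_j,0$, whose successive edges have resistances $r,1,r$. Join one further vertex $z$ to the ground by a unit edge. Put $\beta_{a_j}=1$ for all $j$ and $\beta_z=(r/1000)^{1/2}$, with no other jumps.

By Dirichlet's principle, the resistance from $a_j$ to any vertex set disjoint from $\{a_j,b_j\}$ is at least $r/2$. The resistance from $z$ to any set of other vertices is at least one. So all energies are at least $r/1000\ge\sqrt p/2000$. For the same reason, a bijection with all errors below $r/1000$ exists only for a set of the form

$$S=\{z,x_1,\dots,x_{r^2}\},\qquad x_j\in\{a_j,b_j\}. \tag{12}$$

We show that, with probability tending to one, no such set is a best subset.

Let $\psi=L^{-1}Z$. The functions harmonic off $S$ are the $\mathcal E$-orthogonal complement of those vanishing on $S$. Hence a best subset maximises

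$$J(S)=\min\{k^\top Lk:\ k=\psi\text{ on }S\}.$$

For a set of the form (12), $J(S)=\psi(z)^2+\min_t\sum_jF_j(x_j,t)$, where $t$ is the value at the hub and

$$F_j(a_j,t)=\frac{\{\psi(a_j)-t\}^2}{r}+\frac{\psi(a_j)^2}{r+1},\qquad F_j(b_j,t)=\frac{\{\psi(b_j)-t\}^2}{r+1}+\frac{\psi(b_j)^2}{r}.$$

The mean of $\psi$ is $r+1$ at $o$ and at each $a_j$, and $r$ at each $b_j$. The variances there are $O(r)$. The difference $D_j=\psi(a_j)-\psi(b_j)$ has mean one and variance at most one. With probability tending to one, all these values of $\psi$ are therefore $r+O(\sqrt{r\log r})$, and all $D_j$ are $O(\sqrt{\log r})$.

Any minimising $t$ is a weighted average of the $\psi(x_j)$, so it is also $r+O(\sqrt{r\log r})$. Uniformly in $j$ and in such $t$, expansion gives

$$F_j(a_j,t)-F_j(b_j,t)=2D_j-1+O(r^{-1/2}\log r). \tag{13}$$

Suppose that $S$ in (12) is a best subset. Replace $x_j$ by the other vertex $x_j'$ of its pair to obtain $S'$, and let $t'$ be the minimiser for $S'$. Then

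$$J(S')\le J(S)\le\psi(z)^2+\sum_iF_i(x_i,t'),$$

so $F_j(x_j',t')\le F_j(x_j,t')$. By (13), $x_j=b_j$ exactly when $D_j<1/2$, apart from indices with $|D_j-1/2|=O(r^{-1/2}\log r)$.

Given $\psi(o)$, the $D_j$ are iid normal with mean $1+o_P(1)$ and variance $2r/(2r+1)$. The exceptional indices thus form a vanishing fraction, and the law of large numbers gives

$$r^{-2}\sum_{j:x_j=b_j}D_j=-\kappa+o_P(1),\qquad \kappa=\phi(1/2)-\Phi(-1/2)>0.043,$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function.

Now exchange $z$ for the hub. Let $r_j=r$ if $x_j=a_j$, and $r_j=r+1$ otherwise. Fixing $t=\psi(o)$ and removing $z$ changes $J$ by

$$\frac{Q^2}{\sum_jr_j^{-1}}-\psi(z)^2\ge\frac{Q^2}r-\psi(z)^2,\qquad Q=\sum_j\frac{\psi(x_j)-\psi(o)}{r_j}.$$

Since $Z_o=\sum_j\{\psi(o)-\psi(a_j)\}/r\sim N(0,r)$,

$$Q=-Z_o-\frac1{r+1}\sum_{j:x_j=b_j}\left\{D_j+\frac{\psi(a_j)-\psi(o)}r\right\}=\{\kappa+o_P(1)\}r.$$

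Also $\psi(z)^2=\{0.001+o_P(1)\}r$, whereas $\kappa^2>0.0018$. With probability tending to one the exchange increases $J$, which contradicts the optimality of $S$. ∎

**Proof of Corollary 4.1.** At lag $h\ge1$, the entry of $L$ is $2\gamma(h)-\gamma(h-1)-\gamma(h+1)\le0$. A bounded convex sequence is nonincreasing, so the $t$th row sum satisfies

$$\operatorname{Cov}(Z_t,X_T-X_1)=\gamma(T-t-1)-\gamma(T-t)+\gamma(t-1)-\gamma(t)\ge0.$$

Take the negated off-diagonal entries as conductances, and the row sums as conductances to the ground. The resulting network has matrix $L$, and it is connected because $L$ is nonsingular. ∎

**Proof of Corollary 4.2.** (a) Put $\Theta=(D^\top D)^{-1}$ and $a=\Theta^{-1}\mathbf 1$. A positive definite matrix with no positive off-diagonal entry has an entrywise nonnegative inverse, so every $a_v$ is positive. The matrix $L=\operatorname{diag}(a)\Theta\operatorname{diag}(a)$ has row sums $a_v>0$ and therefore comes from a network. This rescaling is standard; compare Kelner et al. (2020).

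If $\hat\theta$ is the least-squares estimator, then $Z=\operatorname{diag}(a)\hat\theta/\sigma$ follows (2) with $\beta_v=a_v\theta_v/\sigma$. Since $L^{-1}$ is the Gram matrix of the vectors $x_v/a_v$,

$$R(u,v)=\|x_u/a_u-x_v/a_v\|^2,\qquad R_u=\operatorname{dist}^2\big(x_u/a_u,\operatorname{span}\{x_l:l\in A\setminus\{u\}\}\big).$$

Theorem 3.1 now applies.

(b) Conditionally on $y$,

$$\Sigma^{-1}D^\top y/\|y\|\sim N\big(\theta\|y\|/s^2,\ \Sigma^{-1}-\theta\theta^\top/s^2\big).$$

Its density is at most $s/\sigma$ times the normal density with the same mean and covariance $\Sigma^{-1}$. Rescale this statistic as in (a), with $\Theta=\Sigma^{-1}$ and unit noise level, and run the sweep on it.

The event $\|y\|^2\ge ns^2/2$ has probability at least $1-e^{-n/16}$. On this event, (6) holds for the comparison law. Theorem 3.1 and the density bound give the stated conclusion with conditional failure probability at most $\alpha s/\sigma$. ∎
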